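# Multivariate Marginal Bounds for Probabilistic Combinatorial Optimization: Exact Algorithms for Large Blocks and a Tight Approximation Threshold

Claude

*Autonomous unpublished manuscript*

The random objective coefficients of a combinatorial optimization problem are partitioned into blocks, and the distribution of each block is given by a list of scenarios. We study the largest expected optimal value consistent with these marginals. Doan and Natarajan (2012) gave a formula for this bound whose size can be exponential in the block size. For subset selection, they computed the bound in polynomial time when the blocks have logarithmic size. We compress the formula and remove this size restriction, and we extend the subset selection result to overlapping blocks that admit a join tree. For matroids represented over the rationals or a fixed finite field, the bound is computable in polynomial time when every block has connectivity at most two. This covers spanning trees with nonoverlapping bivariate marginals, whereas trivariate marginals are NP-hard. Finally, for nonnegative coefficients and blocks of size at most $b$, the univariate bound of Meilijson and Nadas is within a factor $b$ of the tight bound. For every fixed $b\ge2$, achieving any smaller constant factor is NP-hard, even for PERT networks with 0–1 durations.

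*Subject classifications:* probability bounds; computational complexity; matroids; PERT.

## 1. Introduction

A project planner often has joint data on activities that share a crew or a site, but no data on how different groups of activities move together. A risk manager with loss scenarios for separate sectors is in the same position. Both would like a bound on expected performance that uses the dependence within each group and assumes nothing about the dependence between groups. This paper asks when such information can be used efficiently.

The underlying problem is

$$Z(\mathbf c)=\max\{\mathbf c'\mathbf x:\mathbf x\in\mathcal X\},\qquad \emptyset\neq\mathcal X\subseteq\{0,1\}^N. \tag{1}$$

When only the univariate marginals of the random vector $\tilde{\mathbf c}$ are known, Meilijson and Nadas (1979) bound $\mathbb E[Z(\tilde{\mathbf c})]$ by

$$Z_{\mathrm{MN}}=\inf_{\mathbf d}\Big(Z(\mathbf d)+\sum_{i=1}^N\mathbb E[\tilde c_i-d_i]^+\Big). \tag{2}$$

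Doan and Natarajan (2012, Theorem 1) treat known distributions for disjoint subvectors $\tilde{\mathbf c}_1,\dots,\tilde{\mathbf c}_R$. With $\mathcal X_r$ the projection of $\mathcal X$ onto the $r$th block of coordinates, their tight bound is

$$Z^*=\min_{\mathbf d_1,\dots,\mathbf d_R}\Big(\max_{\mathbf x\in\mathcal X}\sum_{r}d_r(\mathbf x_r)+\sum_{r}\mathbb E\Big[\max_{\mathbf x_r\in\mathcal X_r}\big(\tilde{\mathbf c}_r'\mathbf x_r-d_r(\mathbf x_r)\big)\Big]\Big). \tag{3}$$

This formula has one variable for each point of each $\mathcal X_r$. They derive polynomial-time algorithms for subset selection with blocks of size $O(\log N)$, and for PERT networks whose blocks are the sets of arcs entering a node. They ask whether tight bounds can also be computed efficiently from overlapping marginals.

Later work on overlapping marginals has focused on sums. Doan et al. (2015) bound portfolio risk under the running intersection property. Dhara et al. (2021) and Padmanabhan and Natarajan (2021) obtain tractable bounds on expected shortfall and on Bernoulli tail probabilities when the bivariate information forms a tree. For optimal values, Padmanabhan et al. (2021) use moments of blocks, and Chen et al. (2022) use univariate marginals over general polytopes. Zhou et al. (2026) study the smallest expected value for matroids under univariate information.

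Two general results are closer to ours. Altschuler and Boix-Adserà (2021, 2023) show that a multimarginal transport problem, of which $Z^*$ is an instance, is polynomially equivalent to its pricing problem. This leaves open which pricing problems are tractable. Agrawal et al. (2012) show that, for monotone submodular functions, the worst-case expectation is NP-hard to compute but is within a factor $e/(e-1)$ of the expectation under independence. We know of no earlier exact polynomial-time algorithm for spanning trees with bivariate marginals, and of no tight approximation factor for PERT networks with blocks of bounded size.

### 1.1. Problem Description

Let $\mathcal N_1,\dots,\mathcal N_R$ be nonempty sets, called *blocks*, with union $\mathcal N=\{1,\dots,N\}$, and let $N_r=|\mathcal N_r|$. The blocks are disjoint unless overlaps are explicitly allowed. Let $\mathcal P$ be the set of distributions of $\tilde{\mathbf c}$ under which each subvector $\tilde{\mathbf c}_r$ has a prescribed distribution $P_r$. The quantity of interest is

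$$Z^*=\max_{P\in\mathcal P}\mathbb E_P[Z(\tilde{\mathbf c})].$$

**Assumption.** *Each $P_r$ is given as a list of distinct rational scenarios $\mathbf c_{rk}=(c_{rki})_{i\in\mathcal N_r}$ with positive rational probabilities $p_{rk}$, $k=1,\dots,K_r$. The set $\mathcal P$ is nonempty, which is automatic for disjoint blocks.*

We write $K=\max_rK_r$ and measure running times in the binary length of the input. The results are as follows.

(a) In §2, we compress (3) to one variable per class of interchangeable partial solutions. For subset selection, this gives a linear program of size $O(N(M+K))$ for any partition, where $M$ is the selection limit. The bound remains polynomial-time computable for overlapping blocks with a join tree (Theorem 2).

(b) In §2.2, we compute $Z^*$ in polynomial time for matroids represented over $\mathbb Q$ or a fixed finite field, with blocks of any size and connectivity at most two (Theorem 4). The result fails for general matroids given by an oracle. Unless $\mathrm P=\mathrm{NP}$, it also fails for blocks of size three and for independence systems that are not matroids (Theorem 5).

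(c) In §3, we give a bound within a factor $b$ of $Z^*$ when the coefficients are nonnegative and each solution uses at most $b$ elements of each block (Theorem 6). For PERT networks, $Z^*$ is computable exactly given a noncrossing numbering of the arcs (Theorem 7). For general blocks of fixed size $b\ge2$, improving on the factor $b$ is NP-hard (Theorem 9).

The arguments for (a) are elementary. The main contributions are Theorems 4 and 9.

## 2. A Compressed Multivariate Marginal Formulation

Let $\mathcal K$ be the set of tuples $\mathbf k=(k_1,\dots,k_R)$ whose scenarios agree wherever blocks overlap, and let $\mathbf c(\mathbf k)$ be the resulting coefficient vector. For disjoint blocks, $\mathcal K$ contains every tuple. The definition of $Z^*$ is a feasible and bounded linear program in the probabilities of these tuples. Its dual is

$$Z^*=\min\Big\{\sum_{r,k}p_{rk}y_{rk}:\ \sum_r y_{rk_r}\ge Z(\mathbf c(\mathbf k))\ \text{ for all }\mathbf k\in\mathcal K\Big\}. \tag{4}$$

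For disjoint blocks, call a map $\sigma_r$ from $\mathcal X_r$ onto a set $S_r$ a *signature* if it has the following property. Whenever $\mathbf x\in\mathcal X$, $\mathbf v\in\mathcal X_r$ and $\sigma_r(\mathbf v)=\sigma_r(\mathbf x_r)$, replacing $\mathbf x_r$ by $\mathbf v$ gives a point of $\mathcal X$. The identity map is always a signature, and with it the next theorem reduces to (3).

**Theorem 1.** *For any signatures $\sigma_1,\dots,\sigma_R$,*

$$Z^*=\min_{\mathbf d_r\in\mathbb R^{S_r}}\Big(\max_{\mathbf x\in\mathcal X}\sum_r d_r(\sigma_r(\mathbf x_r))+\sum_r\mathbb E_{P_r}\Big[\max_{\mathbf v\in\mathcal X_r}\big(\tilde{\mathbf c}_r'\mathbf v-d_r(\sigma_r(\mathbf v))\big)\Big]\Big). \tag{5}$$

**Proof.**

*Step 1. Every choice of the $\mathbf d_r$ gives an upper bound.* For $\mathbf x\in\mathcal X$,

$$\mathbf c'\mathbf x=\sum_r d_r(\sigma_r(\mathbf x_r))+\sum_r\big(\mathbf c_r'\mathbf x_r-d_r(\sigma_r(\mathbf x_r))\big).$$

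Maximize the first sum and each term of the second sum separately, and then take expectations under any $P\in\mathcal P$.

*Step 2. Some choice attains $Z^*$.* Let $\mathbf y$ be optimal in (4), and set

$$d_r(s)=\max\{\mathbf c_{rk}'\mathbf v-y_{rk}:\ 1\le k\le K_r,\ \mathbf v\in\mathcal X_r,\ \sigma_r(\mathbf v)=s\}.$$

In scenario $k$, the $r$th inner maximum in (5) is at most $y_{rk}$. The expectations therefore sum to at most $Z^*$.

Given $\mathbf x\in\mathcal X$, let $(k_r,\mathbf v_r)$ attain $d_r(\sigma_r(\mathbf x_r))$. Replacing one block at a time shows that $\mathbf v=(\mathbf v_1,\dots,\mathbf v_R)\in\mathcal X$. Hence

$$\sum_r d_r(\sigma_r(\mathbf x_r))=\mathbf c(\mathbf k)'\mathbf v-\sum_r y_{rk_r}\le0,$$

so the first term in (5) is nonpositive. □

When no small signature is available, we solve (4) through its *pricing problem*

$$\max_{\mathbf k\in\mathcal K,\ \mathbf x\in\mathcal X}\Big(\mathbf c(\mathbf k)'\mathbf x-\sum_r y_{rk_r}\Big). \tag{6}$$

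The following fact is standard. For disjoint blocks, see Altschuler and Boix-Adserà (2023).

**Proposition 1.** *Allow overlapping blocks. If an optimal solution of (6) can be found in polynomial time for every rational $\mathbf y$, then $Z^*$ and a distribution attaining it are computable in polynomial time.*

**Proof.** The vector $\mathbf y$ is feasible in (4) exactly when (6) has a nonpositive value. Otherwise an optimal tuple gives a violated constraint. The constraints have polynomial encoding length. The ellipsoid method therefore finds optimal solutions of (4) and of its dual in polynomial time (Grötschel et al. 1988, Theorem 6.4.9 and Lemma 6.5.15). □

### 2.1. Application to Subset Selection

Let $\mathcal X=\{\mathbf x\in\{0,1\}^N:\sum_i x_i\le M\}$, where $1\le M\le N$. A *join tree* for possibly overlapping blocks is a tree on $\{1,\dots,R\}$ in which the blocks containing any given item form a connected subtree. Its existence is equivalent to the running intersection property.

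**Theorem 2.** (i) *For any partition, let $m_r=\min(N_r,M)$, and let $h_{rk}(j)$ be the sum of the $j$ largest entries of $\mathbf c_{rk}$. With $w_0\equiv0$,*

$$\begin{aligned}Z^*=\min\ \ & w_R(M)+\sum_{r,k}p_{rk}y_{rk}\\ \text{s.t.}\ \ & w_r(m)\ge w_{r-1}(m-j)+d_r(j),&&\forall r,\ 0\le j\le m_r,\ j\le m\le M,\\ & y_{rk}\ge h_{rk}(j)-d_r(j),&&\forall r,k,\ 0\le j\le m_r.\end{aligned} \tag{7}$$

*This linear program has $O(N(M+K))$ variables and constraints.*

(ii) *For overlapping blocks of any size with a given join tree, $Z^*$ and a distribution attaining it are computable in polynomial time.*

**Proof.** (i) The number of ones in $\mathbf x_r$ is a signature, with $S_r=\{0,\dots,m_r\}$. Fix the $\mathbf d_r$. By induction on $r$, the least feasible value of $w_r(m)$ is

$$\max\{d_1(j_1)+\dots+d_r(j_r):\ j_s\in S_s,\ j_1+\dots+j_r\le m\}.$$

Thus the least $w_R(M)$ is the first term of (5). The least $y_{rk}$ is the $r$th inner maximum of (5) in scenario $k$. The size estimate follows from $\sum_r(m_r+1)\le2N$.

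(ii) We solve (6) by keeping counts along the tree, as Padmanabhan and Natarajan (2021) do for Bernoulli sums. Root the tree at block 1. Let $\mathcal A_r$ consist of the items of $\mathcal N_r$ that are not in its parent block, with $\mathcal A_1=\mathcal N_1$. By the join tree property, these sets partition $\mathcal N$. For the same reason, a tuple belongs to $\mathcal K$ exactly when each child's scenario agrees with its parent's on their common items.

Let $\bar h_{rk}(j)$ be the largest weight of at most $j$ items of $\mathcal A_r$ in scenario $k$. Let $F_r(k,m)$ be the best contribution to (6) from the subtree at $r$, given that $k_r=k$ and that at most $m$ items are chosen from the sets $\mathcal A_s$ of this subtree. Then

$$F_r(k,m)=-y_{rk}+\max_{j_0+\sum_s j_s=m}\Big(\bar h_{rk}(j_0)+\sum_s\max_{l\sim k}F_s(l,j_s)\Big).$$

Here $s$ ranges over the children of $r$, the $j$'s are nonnegative integers, and $l\sim k$ denotes agreement of scenarios. The outer maximum is computed by merging the children one at a time, with $O(M^2)$ operations per merge. The value of (6) is $\max_kF_1(k,M)$, and backtracking gives a solution. Proposition 1 completes the proof. □

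### 2.2. Application to Matroids

Let $\mathbb F$ be $\mathbb Q$ or a fixed finite field, and let $\mathbf a_1,\dots,\mathbf a_N\in\mathbb F^n$ be given. A set $I\subseteq\mathcal N$ is *independent* if its vectors are linearly independent, and $\langle I\rangle$ denotes their span. Define

$$G_r=\langle\mathcal N_r\rangle\cap\langle\mathcal N\setminus\mathcal N_r\rangle,\qquad\kappa_r=\dim G_r.$$

The number $\kappa_r$ is the *connectivity* of block $r$. Since $\kappa_r\le N_r$, bivariate marginals always have $\kappa_r\le2$.

Large blocks can also have small connectivity. Represent the edges of a graph by signed incidence vectors, so that the independent sets are the forests. Every vector of $G_r$ has coordinate sum zero and is supported on the vertices that block $r$ shares with the other edges. A block attached at three or fewer vertices therefore has $\kappa_r\le2$.

We use the weighted linear matroid parity algorithm.

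**Theorem 3 (Iwata and Kobayashi 2022).** *Given a list of pairs of vectors over $\mathbb F$, each pair with a rational weight, one can find in polynomial time a maximum-weight collection of pairs whose vectors together are linearly independent.*

Prömel and Steger (2000) used matroid parity to assemble three-terminal components into a tree. Our blocks may contain exponentially many partial solutions, and each block must also choose a single scenario. We first reduce the partial solutions to a small representative family, in the spirit of Fomin et al. (2016). A dimension count then enforces the choice of scenario.

**Theorem 4.** *Let $\mathcal X$ consist of the incidence vectors of the independent sets, or of the bases, of a matroid represented over $\mathbb F$. If the blocks are disjoint and $\kappa_r\le2$ for all $r$, then $Z^*$ and a distribution attaining it are computable in polynomial time.*

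**Proof.** For bases, add a constant to all coefficients to make them positive. This shifts the weight of every base equally and makes every heaviest independent set a base. It therefore suffices to solve (6) for independent sets.

*Step 1. Express independence through traces.* For an independent set $I\subseteq\mathcal N_r$, define its *trace* as $\operatorname{tr}(I)=\langle I\rangle\cap G_r$.

Let $I_r\subseteq\mathcal N_r$ be independent for each $r$. Their union is independent exactly when every relation $\sum_r\mathbf v_r=\mathbf 0$ with $\mathbf v_r\in\langle I_r\rangle$ has all its terms zero. In any such relation, $\mathbf v_r=-\sum_{s\ne r}\mathbf v_s$ lies in $G_r$. Hence

$$\bigcup_r I_r\text{ is independent}\iff\operatorname{tr}(I_1)+\dots+\operatorname{tr}(I_R)\text{ is a direct sum}. \tag{8}$$

*Step 2. Keep at most four sets per scenario.* Fix $r$ and $k$, and use the weights $\mathbf c_{rk}$. For a subspace $H\subseteq G_r$, call $I\subseteq\mathcal N_r$ *$H$-free* if it is independent and $\operatorname{tr}(I)\cap H=\{\mathbf 0\}$. These are exactly the sets that are independent in the quotient $\mathbb F^n/H$. The greedy algorithm therefore finds a heaviest $H$-free set, which we denote by $I(H)$.

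We construct a family $\mathcal F_{rk}$ that contains a heaviest $H$-free set for every $H\subseteq G_r$. Include $I(\{\mathbf 0\})$ and $I(G_r)$. This is enough if $\kappa_r\le1$. If $\kappa_r=2$, choose distinct one-dimensional subspaces $H_1,H_2\subseteq G_r$. Let $J$ be the heavier of $I(H_1)$ and $I(H_2)$, and also include $J$ and $I(\operatorname{tr}(J))$.

To verify the construction, let $H$ be any one-dimensional subspace of $G_r$. The trace of $I(H)$ has dimension at most one, so $I(H)$ is $H_1$-free or $H_2$-free. Thus $J$ is at least as heavy as $I(H)$. The trace of $J$ also has dimension at most one. Either it meets $H$ trivially, in which case $J$ is a heaviest $H$-free set, or it equals $H$, in which case $I(H)\in\mathcal F_{rk}$.

Now take an optimal solution $(k_r,I_r)_{r}$ of (6). For a given $r$, put $H=G_r\cap\sum_{s\ne r}\operatorname{tr}(I_s)$. By (8), the sets that can replace $I_r$ are exactly the $H$-free sets. We may therefore replace $I_r$ by a member of $\mathcal F_{rk_r}$ without losing weight. Doing so for each block in turn gives an optimal solution with $I_r\in\mathcal F_{rk_r}$ for all $r$.

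*Step 3. Reduce to matroid parity.* An *option* for block $r$ is a pair $o=(k,I)$ with $I\in\mathcal F_{rk}$. Its trace is $\operatorname{tr}(I)$, and its value is

$$f(o)=\sum_{i\in I}c_{rki}-y_{rk}.$$

By Steps 1 and 2, problem (6) amounts to choosing one option per block, with traces forming a direct sum, so as to maximize the total value. Let $o_r^0$ be a best option of block $r$ among those with zero trace. Such options exist, since $I(G_r)$ has zero trace.

Extend $\mathbb F^n$ by $R$ new coordinates with unit vectors $\mathbf z_1,\dots,\mathbf z_R$. For each option $o$ of block $r$ with nonzero trace, create a pair of vectors of weight $f(o)-f(o_r^0)$:

- If the trace is one-dimensional and spanned by $\mathbf t$, the pair is $\{\mathbf t,\mathbf z_r\}$.
- If the trace is two-dimensional, the pair is a basis of $G_r$.

All pairs of block $r$ lie in $G_r+\mathbb F\mathbf z_r$, which has dimension at most three. Four vectors in this space are dependent, so an independent collection contains at most one pair from each block.

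In a collection with at most one pair per block, each $\mathbf z_r$ that occurs is the only vector using its coordinate. Such a collection is therefore independent exactly when the corresponding traces form a direct sum. Assigning $o_r^0$ to every block without a pair shows that the value of (6) equals $\sum_rf(o_r^0)$ plus the optimal parity weight.

There are at most $4\sum_rK_r$ pairs, and Gaussian elimination constructs them in polynomial time. Theorem 3 and Proposition 1 finish the proof. □

We next show that the hypotheses of Theorem 4 cannot simply be dropped. Part (i) below adapts the maximum cut argument of Agrawal et al. (2012). Part (iii) adapts the oracle lower bound for matroid parity (Lovász 1980, Jensen and Korte 1982).

**Theorem 5.** *The following hold with at most two scenarios per block.*

(i) *For forests or spanning trees of a multigraph, computing $Z^*$ is NP-hard with disjoint blocks of size three. It is also NP-hard with overlapping blocks of size two that have a join tree.*

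(ii) *Fix a nonempty family $\mathcal Y$ of subsets of a finite set that is closed under taking subsets and is not a matroid. For $\mathcal X=\mathcal Y\times\dots\times\mathcal Y$, computing $Z^*$ is NP-hard with disjoint blocks of size at most two.*

(iii) *For matroids given by an independence oracle and disjoint blocks of size two, every deterministic algorithm for $Z^*$ needs $2^{\Omega(N)}$ queries in the worst case.*

**Proof.** For (i) and (ii), let $\Gamma=(V,E)$ be a cubic graph, and let $\mathrm{mc}(\Gamma)$ be the size of its largest cut. Computing this number is NP-hard (Yannakakis 1978).

(i) Take a path with one link for each $e=\{v,v'\}\in E$, and replace that link by two parallel edges $(e,v)$ and $(e,v')$. Block $v$ consists of the three edges $(e,v)$. They have a common weight $\xi_v$, uniform on $\{0,1\}$. Then

$$Z(\tilde{\mathbf c})=\sum_{\{v,v'\}\in E}\max(\xi_v,\xi_{v'})=\frac12\sum_{\{v,v'\}\in E}\big(\xi_v+\xi_{v'}+|\xi_v-\xi_{v'}|\big).$$

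It follows that $Z^*\le(|E|+\mathrm{mc}(\Gamma))/2$. Equality holds when $\boldsymbol\xi$ is the indicator of a uniformly chosen side of a largest cut.

Replacing each block $\{i,j,l\}$ by $\{i,j\}$ and $\{j,l\}$, with the induced marginals, leaves $\mathcal P$ unchanged. A join tree is obtained by joining the two pairs of each triple and connecting the resulting components into a tree.

(ii) Because $\mathcal Y$ is not a matroid, augmentation fails for some $I,J\in\mathcal Y$ with $|I\setminus J|=1$ and $|J\setminus I|=2$ (Schrijver 2003, Theorem 39.1). Write $I=B\cup\{1\}$ and $J=B\cup\{2,3\}$, so that $I\cup\{2\}$ and $I\cup\{3\}$ are not in $\mathcal Y$. Elements outside $I\cup J$ receive weight zero and can be ignored.

Set $\omega_1=2$, $\omega_2=\omega_3=1$, and $\omega_i=5$ for $i\in B$. Among the members of $\mathcal Y$ inside $I\cup J$, only $I$ and $J$ attain the maximum $\omega$-weight $5|B|+2$.

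Use one copy of $\mathcal Y$ for each $v\in V$, and match its elements $1,2,3$ with the three edges at $v$. Put $s_1=-1$, $s_2=s_3=1$ and $C=2|E|+1$. Orient the edges arbitrarily. Suppose $e=(v,v')$ is matched with element $i$ of copy $v$ and element $j$ of copy $v'$. These two elements form a block with weights

$$(C\omega_i+s_i\xi_e,\ \ C\omega_j-s_j\xi_e),\qquad\xi_e\text{ uniform on }\{-1,1\}.$$

Each remaining element is a singleton block, with weight $5C$ if it is a copy of an element of $B$.

The random terms change the difference between two solutions by at most $2|E|<C$. An optimal solution therefore uses $I$ or $J$ in every copy. Put $\eta_v=0$ for $I$ and $\eta_v=1$ for $J$. In copy $v$ we then have $s_1x_1=\eta_v-1$ and $s_2x_2=s_3x_3=\eta_v$. Consequently,

$$Z(\tilde{\mathbf c})=C|V|(5|B|+2)+\Lambda(\boldsymbol\xi)+\max_{\boldsymbol\eta\in\{0,1\}^V}\sum_{e=(v,v')}\xi_e(\eta_v-\eta_{v'}),$$

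where $\Lambda$ is a fixed linear form and so has mean zero.

The last maximum is at most $\mathrm{mc}(\Gamma)$. To attain this value, let $\boldsymbol\eta^*$ define a largest cut. Set $\xi_e^*=\eta_v^*-\eta_{v'}^*$ on cut edges and $\xi_e^*=1$ elsewhere. Let $\boldsymbol\xi=\pm\boldsymbol\xi^*$ with equal probabilities, and use $\boldsymbol\eta^*$ or its complement accordingly. Thus $Z^*=C|V|(5|B|+2)+\mathrm{mc}(\Gamma)$.

(iii) Take $2m$ blocks, each uniform on $\{(0,0),(1,1)\}$. Declare a set independent if it has at most $2m$ elements and is not a union of $m$ blocks. Two excluded $2m$-sets share at most $2m-2$ elements. A set of size $2m-1$ therefore has at most one excluded extension, which gives the augmentation axiom.

If $s$ blocks equal $(1,1)$, the optimal value is $2s$, $2m-1$ or $2m$ according as $s<m$, $s=m$ or $s>m$. It is always at most $s+m-1$. Since $\mathbb E[s]=m$, we obtain $Z^*\le2m-1$.

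Now also declare one union of $m$ blocks and its complement independent. This is again a matroid. Giving unit weights to one of these two sets, chosen uniformly, shows that $Z^*=2m$. An algorithm run on the first matroid must therefore query a member of each of the $\frac12\binom{2m}{m}$ complementary pairs. □

## 3. A Reduced Formulation with a Guarantee

Restricting each $d_r$ in (3) to be linear gives the reduced bound $Z_u^*$ of Doan and Natarajan (2012, Theorem 3). They prove that it is tight under a linear independence condition and give an example in which it is not tight. We bound its error for nonnegative coefficients.

Let $b\ge1$ be an integer such that every $\mathbf x\in\mathcal X$ has at most $b$ ones in each block. Define

$$Z_b=\min_{\mathbf d\in\mathbb R^N}\Big(Z(\mathbf d)+\sum_r\mathbb E_{P_r}\Big[\max_{\mathbf v\in\{0,1\}^{N_r},\ \sum_iv_i\le b}(\tilde{\mathbf c}_r-\mathbf d_r)'\mathbf v\Big]\Big). \tag{9}$$

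Comparing the inner maxima gives $Z^*\le Z_u^*\le Z_b\le Z_{\mathrm{MN}}$. If every block has size at most $b$, then $Z_b=Z_{\mathrm{MN}}$.

**Theorem 6.** *If all scenarios are nonnegative, then $Z^*\le Z_b\le bZ^*$. If (1) is solvable in polynomial time for every rational objective, then $Z_b$ is computable in polynomial time.*

**Proof.**

*Step 1. Write $Z_b$ as a linear program.* Consider

$$\begin{aligned}\max\ \ &\sum_{r,k}\sum_{i\in\mathcal N_r}c_{rki}w_{rki}\\ \text{s.t.}\ \ &\sum_kw_{rki}=\bar x_i,&&\forall r,\ i\in\mathcal N_r,\\ &0\le w_{rki}\le p_{rk},&&\forall r,k,\ i\in\mathcal N_r,\\ &\sum_{i\in\mathcal N_r}w_{rki}\le bp_{rk},&&\forall r,k,\\ &\bar{\mathbf x}\in\operatorname{conv}(\mathcal X).\end{aligned} \tag{10}$$

This program is bounded, and $w_{rki}=p_{rk}\bar x_i$ is feasible. Dualize the equalities with multipliers $d_i$. The polytope $\{\mathbf v\in[0,1]^{N_r}:\sum_iv_i\le b\}$ is integral, so the Lagrangian dual is (9). Hence (10) has value $Z_b$. An algorithm for (1) yields a separation algorithm for $\operatorname{conv}(\mathcal X)$ (Grötschel et al. 1988), which proves the complexity statement.

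*Step 2. Construct a distribution of value at least $Z_b/b$.* Let $(\bar{\mathbf x},\mathbf w)$ be optimal in (10), and draw $\tilde{\mathbf x}\in\mathcal X$ with mean $\bar{\mathbf x}$. In each block, mark at most one element, giving probability $1/b$ to each $i$ with $\tilde x_i=1$. If $i$ is marked, choose scenario $k$ with probability $w_{rki}/\bar x_i$. The event that $i$ is marked and $k$ is chosen then has probability $w_{rki}/b$.

The residuals $p_{rk}-\sum_iw_{rki}/b$ are nonnegative. Their sum over $k$ is the probability that nothing is marked in block $r$. On that event, choose the scenario in proportion to these residuals. The resulting distribution lies in $\mathcal P$. By nonnegativity, we may count only the marked elements, which gives

$$Z^*\ge\mathbb E[\tilde{\mathbf c}'\tilde{\mathbf x}]\ge\frac1b\sum_{r,k,i}c_{rki}w_{rki}=\frac{Z_b}{b}.\qquad\square$$

The reduced bound can lose a factor approaching two on instances that Theorem 4 solves exactly. Consider forests in $K_{2,n}$. For each vertex on the side of size $n$, let its two edges form a block that is uniform on $\{(0,0),(1,1)\}$. When $s$ blocks equal $(1,1)$, the optimal value is at most $s+1$, so $Z^*\le n/2+1$.

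The graph is the union of two edge-disjoint stars, so $Z(\mathbf d)\ge\sum_id_i/2$. The expectation for block $\{i,j\}$ in the reduced bound is at least $(2-d_i-d_j)/2$. Adding these inequalities gives $Z_u^*\ge n$.

### 3.1. Application to PERT Networks

Let $\mathcal X$ be the set of paths from the start node to the end node of a directed acyclic graph. The coefficients are nonnegative arc durations.

A numbering of the arcs is *noncrossing* if it satisfies two conditions:

- The numbers increase along every directed path.
- There are no arcs $i<j<i'<j'$ with $i,i'$ in one block and $j,j'$ in another.

For example, assign each arc to either of its endpoints, and let the arcs assigned to a node form a block. List the blocks in topological order, with incoming arcs first within each block. This numbering is noncrossing. Assigning every arc to its head gives the partition of Doan and Natarajan (2012, Theorem 6(i)), so the next theorem extends that result. Kolman and Pangrác (2009) use a related nesting condition for paths that avoid forbidden pairs.

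**Theorem 7.** *Given a noncrossing numbering, $Z^*$ and a distribution attaining it are computable in polynomial time.*

**Proof.** We solve (6) using matrices indexed by the nodes, with the product $(A\otimes B)_{uv}=\max_w(A_{uw}+B_{wv})$. Let $A_i(c)$ have zeros on the diagonal, the entry $c$ at the position of arc $i$, and $-\infty$ elsewhere. Since arc numbers increase along paths, $Z(\mathbf c)$ is the start–end entry of $A_1(c_1)\otimes\dots\otimes A_N(c_N)$.

Let $I$ be an interval of arcs that is a union of blocks. For each choice of scenarios for these blocks, form the ordered product over $I$ and subtract their prices $y_{rk_r}$ from every entry. Let $B(I)$ be the entrywise maximum over all such choices, and let $B(\emptyset)$ be the identity for $\otimes$.

Suppose the first arc of $I$ belongs to $\mathcal N_r=\{i_1<\dots<i_n\}$. Let $I_j$ be the interval strictly between $i_j$ and $i_{j+1}$, and let $I_n$ be the part of $I$ after $i_n$. A block meeting two of these intervals would cross $\mathcal N_r$, so each $I_j$ is a union of blocks. Since $\otimes$ distributes over maxima,

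$$B(I)=\max_k\Big(-y_{rk}+A_{i_1}(c_{rki_1})\otimes B(I_1)\otimes\dots\otimes A_{i_n}(c_{rki_n})\otimes B(I_n)\Big).$$

The matrices $B(I_j)$ do not depend on $k$, so the recursion processes each block once and uses $O(NK)$ matrix products. The start–end entry of $B(\mathcal N)$ is the value of (6). Backtracking and Proposition 1 complete the proof. □

For general partitions, we show that the factor in Theorem 6 is the best possible. The proof uses two-prover games. A *game* has an answer set $\Sigma$ and a list $\mathcal T$ of tests, possibly with repetitions. A test $\tau$ consists of two questions $\alpha(\tau),\beta(\tau)$ and a relation $\Pi(\tau)\subseteq\Sigma^2$ determined by these questions.

The *value* of the game is the maximum, over pairs of maps $f_1,f_2$ from questions to answers, of the fraction of tests with $(f_1(\alpha(\tau)),f_2(\beta(\tau)))\in\Pi(\tau)$. The *$u$-fold repetition* has the $u$-tuples of tests as its tests. Its questions and answers are $u$-tuples, and all $u$ relations must hold.

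**Theorem 8 (Feige et al. 2002, Raz 1998).** (i) *There is a $\gamma>0$ such that it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic.*

(ii) *For every $\eta>0$ and every answer set size, there is a $\lambda<1$ such that the $u$-fold repetition of any game of value at most $1-\eta$ has value at most $\lambda^u$.*

Our reduction borrows three ideas. The layering is that of Dinur et al. (2005). Random recoloring to obtain known marginals comes from Feige et al. (2002). The condition that no two of several provers agree comes from Feige (1998). We arrange these ideas so that paths enforce the tests and each random variable appears on only $b$ arcs.

**Theorem 9.** *Fix an integer $b\ge2$ and $\varepsilon>0$. Consider PERT networks with durations in $\{0,1\}$, disjoint blocks of at most $b$ arcs, and at most two scenarios per block.*

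(i) *Given such an instance and a positive integer $W$, it is NP-hard to distinguish $Z^*=bW$ from $Z^*\le(1+\varepsilon)W$.*

(ii) *Unless $\mathrm P=\mathrm{NP}$, there is no constant $b'<b$ for which a polynomial-time algorithm always returns a number in $[Z^*,b'Z^*]$.*

(iii) *If the blocks instead have size at most two, may overlap, and have a join tree, then approximating $Z^*$ within any constant factor is NP-hard.*

**Proof.** (i) Take a graph from Theorem 8(i). We call its two alternatives the yes case and the no case.

*Step 1. Construct a game.* Use answers in $\mathbb Z_3$. For every ordered pair $(v,v')$ of adjacent vertices, include two tests. One has questions $(v,v')$ and requires different answers. The other has questions $(v,v)$ and requires equal answers. Each vertex is the first question of ten tests and the second question of ten tests.

If $f_2(v)=f_2(v')$, at least one of the two tests for $(v,v')$ fails. The value in the no case is therefore at most $1-\gamma/2$.

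Put $\delta=\varepsilon^2/(2b^6)$ and $T=\lceil1/\delta\rceil$. By Theorem 8(ii), there is a constant $u$ for which the $u$-fold repetition has value at most $\delta$ in the no case. From now on, $\mathcal T$ and $\Sigma=\mathbb Z_3^u$ refer to this repeated game.

*Step 2. Construct the network.* A *chain* is a sequence $g=(\tau_1,\dots,\tau_T)\in\mathcal T^T$. It passes through the $T+1$ distinct *sites*

$$s_t(g)=\big(t;\ \beta(\tau_1),\dots,\beta(\tau_t),\ \alpha(\tau_{t+1}),\dots,\alpha(\tau_T)\big),\qquad t=0,\dots,T.$$

Every site lies on exactly $D=10^{uT}$ chains.

A *label* is an element $\ell=(\ell[1],\dots,\ell[T])$ of $\Sigma^T$. There are $Q=|\Sigma|^T$ labels. The step from $\ell$ to $\ell'$ is *allowed at position $t$ of $g$*, for $1\le t\le T$, if the two labels agree outside coordinate $t$ and $(\ell[t],\ell'[t])\in\Pi(\tau_t)$. A sequence $(\ell_0,\dots,\ell_T)$ is *admissible* for $g$ if each step from $\ell_{t-1}$ to $\ell_t$ is allowed at position $t$. In an admissible sequence, coordinate $t'$ does not change before position $t'$. Hence

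$$(\ell_t[t'],\ell_{t'}[t'])\in\Pi(\tau_{t'})\qquad\text{for all }0\le t<t'\le T. \tag{11}$$

A *meeting* $m=(s;g_1,\dots,g_b)$ consists of a site and an ordered $b$-tuple of chains through it, with repetitions allowed. Its $j$th *seat* $(m,j)$ belongs to chain $g_j$ at site $s$. Let $W$ be the number of meetings.

For every chain $g$, build a subnetwork as follows.

- For each $t$ and each label $\ell$, create a directed path, called segment $(g,t,\ell)$. It has one arc $(m,j,\ell)$ for each seat $(m,j)$ belonging to $g$ at $s_t(g)$.
- Add an arc from the end of segment $(g,t-1,\ell)$ to the start of segment $(g,t,\ell')$ whenever the step from $\ell$ to $\ell'$ is allowed at position $t$.
- Add an entry node with arcs to the starts of all segments with $t=0$, and an exit node with arcs from the ends of all segments with $t=T$.

Place these subnetworks in series. Start–end paths then correspond exactly to choices of an admissible sequence for every chain. For each seat, a path uses exactly one arc, namely the arc carrying the label that the seat's chain gives to the site.

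Arcs outside the segments have duration zero and form singleton blocks. For each meeting $m$ and label $\ell$, the arcs $(m,1,\ell),\dots,(m,b,\ell)$ form a block. They have a common duration $\xi_{m\ell}$, which equals one with probability $1/Q$ and zero otherwise. Since $b,u,T,D,Q$ are constants, the construction takes polynomial time. No path is longer than $bW$.

*Step 3. Prove that $Z^*=bW$ in the yes case.* Let $\chi$ be a proper coloring with colors in $\mathbb Z_3$, applied coordinatewise to questions. Draw $(\theta_1,\dots,\theta_T)$ uniformly from $\Sigma^T$. Give the site $(t;q_1,\dots,q_T)$ the label

$$(\chi(q_1)+\theta_1,\dots,\chi(q_T)+\theta_T).$$

Set $\xi_{m\ell}=1$ exactly when $\ell$ is the label of the site of $m$. Each site has a uniformly distributed label, so the marginals are correct. Shifting colors preserves equality and inequality, so the labels along every chain are admissible. The corresponding path has length $bW$ in every realization.

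*Step 4. Prove that chains rarely agree in the no case.* Fix any start–end path, and let $\ell_t(g)$ be its labels. Let $\mu_s(\ell)$ be the fraction of the $D$ chains through $s$ that give $s$ the label $\ell$. Let $\rho$ be the average over all sites of $\sum_\ell\mu_s(\ell)^2$. We claim that $\rho\le\varepsilon/b^3$.

Choose a chain $g$ uniformly, and put $X_t=\mu_{s_t(g)}(\ell_t(g))\in[0,1]$. Because all sites lie on equally many chains,

$$\rho=\mathbb E\Big[\frac1{T+1}\sum_{t=0}^TX_t\Big].$$

Draw labels $L(s)$ from the distributions $\mu_s$, independently across sites and independently of $g$. For $t<t'$, the sites $s_t(g)$ and $s_{t'}(g)$ are distinct. Using (11), we obtain

$$\begin{aligned}\mathbb E[X_tX_{t'}]&=\Pr\big(L(s_t(g))=\ell_t(g),\ L(s_{t'}(g))=\ell_{t'}(g)\big)\\&\le\Pr\big((L(s_t(g))[t'],\ L(s_{t'}(g))[t'])\in\Pi(\tau_{t'})\big).\end{aligned}$$

Condition on $L$ and on all tests of $g$ except $\tau_{t'}$, which remains uniform on $\mathcal T$. The site $s_t(g)$ now depends only on $\alpha(\tau_{t'})$, and $s_{t'}(g)$ depends only on $\beta(\tau_{t'})$. The two answers in the last display thus define a pair of maps for the repeated game, so the probability is at most $\delta$. By Jensen's inequality,

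$$\rho^2\le\frac1{(T+1)^2}\sum_{t,t'=0}^T\mathbb E[X_tX_{t'}]\le\frac1{T+1}+\delta\le2\delta=\frac{\varepsilon^2}{b^6}.$$

This proves the claim.

*Step 5. Prove that $Z^*\le(1+\varepsilon)W$ in the no case.* Keep the path fixed. In a uniformly chosen meeting, any two specified seats carry the same label with probability $\rho$. At most $\binom b2\rho W$ meetings therefore have a repeated label. Each contributes at most $b$ to the length of the path, for a total of at most $b^3\rho W\le\varepsilon W$.

In any other meeting $m$, the $b$ arcs used by the path lie in distinct blocks. They contribute at most $\sum_\ell\xi_{m\ell}$. These estimates hold for every path and every realization of the durations, so

$$Z(\tilde{\mathbf c})\le\varepsilon W+\sum_{m,\ell}\xi_{m\ell}.$$

The last sum has $WQ$ terms, each of mean $1/Q$. Thus $\mathbb E_P[Z(\tilde{\mathbf c})]\le(1+\varepsilon)W$ for every $P\in\mathcal P$.

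(ii) Choose $\varepsilon$ with $b'(1+\varepsilon)<b$. The algorithm would return at least $bW$ in the yes case and less than $bW$ in the no case.

(iii) In the construction above, replace each block of $b$ arcs by its $b-1$ consecutive pairs, with the induced marginals. These marginals force all $b$ durations to coincide, so $\mathcal P$ is unchanged. A join tree is obtained by arranging the pairs of each block in a path and connecting the resulting components into a tree. Since $b$ can be any constant, the result follows from the argument for (ii). □

## 4. Conclusion

With explicitly listed scenarios, large blocks need not make the tight multivariate marginal bound hard to compute. Polynomial-time algorithms exist for subset selection with any partition or join tree, for matroids represented over $\mathbb Q$ or a fixed finite field with blocks of connectivity at most two, and for PERT networks with a given noncrossing numbering. For general PERT networks with blocks of fixed size $b$, no polynomial-time algorithm has a better constant worst-case ratio than the univariate bound (2), unless $\mathrm P=\mathrm{NP}$.

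For overlapping marginals with a join tree, the answer to the question of Doan and Natarajan thus depends on the problem. It is positive for subset selection and, unless $\mathrm P=\mathrm{NP}$, negative for spanning trees and PERT networks. We leave open whether Theorem 4 extends to large blocks under an additional cardinality constraint, and whether Theorem 9 holds for series-parallel networks.

## References

Agrawal, S., Y. Ding, A. Saberi, Y. Ye. 2012. Price of correlations in stochastic optimization. *Oper. Res.* **60**(1) 150–162.

Altschuler, J. M., E. Boix-Adserà. 2021. Hardness results for multimarginal optimal transport problems. *Discrete Optim.* **42** 100669.

Altschuler, J. M., E. Boix-Adserà. 2023. Polynomial-time algorithms for multimarginal optimal transport problems with structure. *Math. Programming* **199** 1107–1178.

Chen, L., W. Ma, K. Natarajan, D. Simchi-Levi, Z. Yan. 2022. Distributionally robust linear and discrete optimization with marginals. *Oper. Res.* **70**(3).

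Dhara, A., B. Das, K. Natarajan. 2021. Worst-case expected shortfall with univariate and bivariate marginals. *INFORMS J. Comput.* **33**(1) 370–389.

Dinur, I., V. Guruswami, S. Khot, O. Regev. 2005. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.* **34**(5) 1129–1146.

Doan, X. V., X. Li, K. Natarajan. 2015. Robustness to dependency in portfolio optimization using overlapping marginals. *Oper. Res.* **63**(6) 1468–1488.

Doan, X. V., K. Natarajan. 2012. On the complexity of nonoverlapping multivariate marginal bounds for probabilistic combinatorial optimization problems. *Oper. Res.* **60**(1) 138–149.

Feige, U. 1998. A threshold of ln n for approximating set cover. *J. ACM* **45**(4) 634–652.

Feige, U., M. M. Halldórsson, G. Kortsarz, A. Srinivasan. 2002. Approximating the domatic number. *SIAM J. Comput.* **32**(1) 172–195.

Fomin, F. V., D. Lokshtanov, F. Panolan, S. Saurabh. 2016. Efficient computation of representative families with applications in parameterized and exact algorithms. *J. ACM* **63**(4) Article 29.

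Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin.

Iwata, S., Y. Kobayashi. 2022. A weighted linear matroid parity algorithm. *SIAM J. Comput.* **51**(2). arXiv:1905.13371.

Jensen, P. M., B. Korte. 1982. Complexity of matroid property algorithms. *SIAM J. Comput.* **11**(1) 184–190.

Kolman, P., O. Pangrác. 2009. On the complexity of paths avoiding forbidden pairs. *Discrete Appl. Math.* **157**(13) 2871–2876.

Lovász, L. 1980. Matroid matching and some applications. *J. Combin. Theory Ser. B* **28**(2) 208–236.

Meilijson, I., A. Nadas. 1979. Convex majorization with an application to the length of critical paths. *J. Appl. Probab.* **16**(3) 671–677.

Padmanabhan, D., K. Natarajan. 2021. Tree bounds for sums of Bernoulli random variables: A linear optimization approach. *INFORMS J. Optim.* **3**(1) 23–45.

Padmanabhan, D., K. Natarajan, K. Murthy. 2021. Exploiting partial correlations in distributionally robust optimization. *Math. Programming* **186** 209–255.

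Prömel, H. J., A. Steger. 2000. A new approximation algorithm for the Steiner tree problem with performance ratio 5/3. *J. Algorithms* **36**(1) 89–101.

Raz, R. 1998. A parallel repetition theorem. *SIAM J. Comput.* **27**(3) 763–803.

Schrijver, A. 2003. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, Berlin.

Yannakakis, M. 1978. Node- and edge-deletion NP-complete problems. *Proc. 10th ACM Sympos. Theory Comput.* 253–264.

Zhou, Y., Y. Gu, D. Du, H. Sun. 2026. Two-stage matroid selection under distributional ambiguity and tail risk. arXiv:2612.43634.
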